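# Robust Euclidean Embedding without a Rank Constraint: an Õ(n^{1/6})-Approximation for Complete Data and a Matching Conditional Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract** Robust Euclidean embedding (REE) fits Euclidean distances to given dissimilarities in the ℓ₁ norm. Written in terms of the Euclidean distance matrix (EDM), it has two sources of nonconvexity: the rank constraint and the objective. This paper determines the cost of the second source alone, for complete data on $n$ items with unit weights and no rank or box constraints. We propose a local search over the weights of a convex EDM model and prove that it approximates the optimum within a factor $n^{1/6}(\log n)^{O(1)}$ in deterministic polynomial time. We then show that no polynomial-time algorithm attains the factor $n^{1/6-\epsilon}$ for any fixed $\epsilon>0$, even on metric data, unless NP has quasi-polynomial-time algorithms.

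**Keywords** Euclidean embedding · Euclidean distance matrix · semidefinite programming · approximation algorithm · hardness of approximation

**Mathematics Subject Classification** 68Q17 · 68W25 · 90C22 · 90C26

## 1 Introduction

### 1.1 Problem description

Let $\Delta=(\delta_{ik})$ be a symmetric nonnegative rational $n\times n$ matrix with zero diagonal. Let $\mathcal D^n$ be the closed convex cone of EDMs, that is, of matrices $D_{ik}=\|\mathbf x_i-\mathbf x_k\|^2$ with points in any dimension. We study

$$\mathrm{OPT}:=\min_{D\in\mathcal D^n}\ f(D):=\sum_{i,k}\big|\sqrt{D_{ik}}-\delta_{ik}\big|.\tag{1}$$

Zhou, Xiu and Qi [19] compare four embedding models: REE, its variant with squared distances, the stress and the squared stress. They note that only REE has an objective that is nonconvex in $D$, and they single it out as the hardest for this reason. The known NP-hardness [8] does not reflect this distinction, because it comes from the rank constraint, which all four models share. Without that constraint the other three models are semidefinite programs (SDPs), while REE becomes (1). We ask how well (1) can be solved.

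### 1.2 Our approach and main contributions

Minimizing the stress and applying the Cauchy–Schwarz inequality approximates (1) within a factor $n$. Our two results identify the right power of $n$.

**Theorem 1** *There are a constant $C$ and a deterministic polynomial-time algorithm that, given $\Delta$ with $n\ge2$, returns $D\in\mathcal D^n$ with $f(D)\le Cn^{1/6}(\log n)^C\,\mathrm{OPT}$.*

**Theorem 2** *Fix $\epsilon>0$. Unless 3SAT with $N$ clauses is decidable in deterministic time $2^{O(\log^3N)}$, no deterministic polynomial-time algorithm approximates the value of (1) within $n^{1/6-\epsilon}$. This holds even when $\Delta$ is a metric.*

The error $|\sqrt D-\delta|$ is comparable to the convex function $|D-\delta^2|/\delta$ unless $\sqrt D\gg\delta$. The difficulty therefore lies in the unknown pairs that an optimal solution stretches. Our algorithm gives each item a budget that relaxes its weights, and adjusts the budgets one at a time.

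To analyse it, we test the dual solution of the final SDP against a modified optimal configuration. With $\gamma\approx n^{1/6}$, only about $\gamma^4$ points need to be modified. We contract them onto nearby representatives and correct the resulting error by ridge regression.

For Theorem 2, we encode a sparse solution problem with $M$ unknowns into about $M^3$ pairs of close points. Nearly orthogonal vectors prevent cheap repairs, and the resulting gap is about $M^{1/2}$.

### 1.3 Organization of the paper

Sect. 2 reviews related work and Sect. 3 collects four lemmas. The algorithm is stated in Sect. 4 and analysed in Sect. 5. Sect. 6 proves the lower bound, and Sect. 7 concludes.

## 2 Literature Review

### 2.1 On distance fitting

Cayton and Dasgupta [8] proved NP-hardness on the line and treated the full-dimensional model with squared distances by SDP. The full-dimensional least-squares problem is also convex [2]. The method of [19] converges to stationary points of a penalized REE model and carries no approximation guarantee. In fixed dimension, Dhamdhere [11] gave a logarithmic approximation on the line, and Anderson, Bakshi and Hopkins [1] gave an additive scheme for least squares.

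With complete data, the ℓ₁-nearest metric is found by linear programming [5], and the ℓ₁-nearest tree metric can be approximated within a constant [10]. Theorem 2 shows that Euclidean metrics behave differently.

The closest work in unrestricted dimension counts the violated distances instead of summing the errors. For that objective, Bhore et al. [4] proved logarithmic NP-hardness. Fan [13] proved hardness within $2^{(\log n)^{1-\alpha}}$ under a quasi-polynomial assumption. We know of no earlier hardness result, or sublinear approximation factor, for (1).

### 2.2 On the tools

Our radii are those of Mettu and Plaxton [17]. The random representatives combine hierarchical partitions [12], exponential clocks [6] and Sinkhorn scaling [18]. The lower bound uses the expanders of Guruswami, Umans and Vadhan [16], whose linearity was observed in [9], as ℓ₁ sketches in the manner of [3].

Song's near-optimal hardness for the closest codeword problem (see [14]) also encodes assignments by sparse tables. It concerns Hamming weight over finite fields. We need a statement over the reals that tolerates small ℓ₁ errors, and we prove it directly.

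## 3 Background and Technical Lemmas

We write $[n]:=\{1,\dots,n\}$, and $\mathbf 1_a$ for the indicator vector of a set or element $a$. The relation $u\lesssim v$ means $u\le C(\log n)^Cv$ for an absolute constant $C$.

### 3.1 Volume of a neighbourhood

Suppose $\delta$ satisfies the triangle inequality, and define $c_i(r):=\sum_k(r-\delta_{ik})_+$. For $r\ge0$ and $0\le\theta\le1$,

$$r\le c_i(r)\le nr,\qquad c_i(\theta r)\le\theta c_i(r),\qquad c_k(r)\le c_i(r+\delta_{ik}).\tag{2}$$

**Lemma 1** *Let $d$ be a semimetric with row errors $\mathrm{err}_z:=\sum_k|d_{zk}-\delta_{zk}|$. For all $i,z,z'$,*
$$2c_i\big((d_{zz'}-\delta_{iz}-\delta_{iz'})/2\big)\le\mathrm{err}_z+\mathrm{err}_{z'}.$$

*Proof* The errors of the pairs $(z,k)$ and $(z',k)$ add up to at least $d_{zz'}-\delta_{iz}-\delta_{iz'}-2\delta_{ik}$. Sum the positive parts over $k$. □

### 3.2 Blocks of a positive semidefinite matrix

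**Lemma 2** *Let $\Omega\succeq0$ satisfy $|\Omega_{ik}|\le2/t_{ik}$ for $i\ne k$. If $\|\mathbf u_i\|\le R$ for $i\in a$, then*
$$\sum_{i,k\in a}\Omega_{ik}\langle\mathbf u_i,\mathbf u_k\rangle\le2R^2\,\mathbf 1_a^T\Omega\mathbf 1_a+2\sum_{i\ne k\in a}\|\mathbf u_i-\mathbf u_k\|^2/t_{ik}.$$

*Proof* Append to $\mathbf u_i$ the coordinate $(2R^2-\|\mathbf u_i\|^2)^{1/2}$. The left side does not decrease, and squared distances at most double. The new vectors satisfy $\langle\tilde{\mathbf u}_i,\tilde{\mathbf u}_k\rangle=2R^2-\|\tilde{\mathbf u}_i-\tilde{\mathbf u}_k\|^2/2$. □

### 3.3 Random representatives

**Lemma 3** *Let $t$ be a metric on $[n]$ and $r>0$. There is a random map $\pi:[n]\to[n]$ such that $\kappa(i,u):=\Pr[\pi i=u]$ is doubly stochastic, $\kappa(i,u)\le\exp(-t_{iu}/r)$, and*
$$\Pr[\pi k=u\mid\pi i=z]\le2\kappa(k,u)\min\{1,2t_{ik}/r\}\qquad(u\ne z).$$

*Proof* By Sinkhorn's theorem [18], there are $\beta_i>0$ for which $\kappa(i,u):=\beta_i\beta_u\exp(-t_{iu}/r)$ is doubly stochastic. Here $\beta_i^2=\kappa(i,i)\le1$. Since $1/\beta_i=\sum_u\beta_u\exp(-t_{iu}/r)$, we have $|\log(\kappa(i,u)/\kappa(k,u))|\le\theta:=2t_{ik}/r$.

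Take independent standard exponential variables $T_u$, and let $\pi i$ minimize $T_u/\kappa(i,u)$. Then $\pi i$ has law $\kappa(i,\cdot)$. Put $T_z=\xi\kappa(i,z)$ and $T_u=\xi'\kappa(k,u)$. The event $\{\pi i=z,\pi k=u\}$ forces $T_w\ge\max\{\xi\kappa(i,w),\xi'\kappa(k,w)\}$ for every $w$. Taking $w=z,u$ gives $|\log(\xi/\xi')|\le\theta$. The event therefore has probability at most
$$\kappa(i,z)\kappa(k,u)\iint_{|\log(\xi/\xi')|\le\theta}\exp(-\max\{\xi,\xi'\})\,d\xi\,d\xi'=2(1-\exp(-\theta))\,\kappa(i,z)\kappa(k,u).\qquad\square$$

### 3.4 Linear sketches

Let $q,g$ be powers of two with $8n_1mg\le q$. By [16, Thm. 3.3], there are polynomial-time computable maps $h_s:\mathbb F_q^{n_1}\to\mathbb F_q^m$, $s\in\mathbb F_q$, with
$$\sum_s|h_s(B)|\ge\tfrac78q|B|\qquad\text{whenever }|B|\le g^m.$$
They evaluate the $g^i$-th powers of a polynomial modulo a fixed irreducible polynomial, so they are additive.

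Call the pairs $(s,h_s(w))$ the neighbours of $w$, and let $\Gamma(B)$ be the set of neighbours of $B$. Define the linear map $\mathcal H_m\mathbf 1_w:=q^{-1}\mathbf 1_{\Gamma(\{w\})}$, which has ℓ₁ operator norm one. Let $\mathrm{tail}_T(\mu)$ be the ℓ₁ norm of $\mu$ after its $\lfloor T\rfloor$ largest entries in absolute value are deleted.

**Lemma 4** *(i) On vectors supported in a set $B$ with $|B|\le g^m$, the map $\mathcal H_m$ has a left inverse of ℓ₁ norm at most $4/3$.*

*(ii) For all real vectors $\mu$ and all $T\ge0$, $\ \mathrm{tail}_T(\mu)\le5\,\mathrm{tail}_{g^m}(\mu)+4\,\mathrm{tail}_T(\mathcal H_m\mu)$.*

*Proof* (i) Hall's theorem assigns $7q/8$ neighbours to each $w\in B$, disjointly. Let $\mathcal R$ sum the entries over each assigned set. Then $\|\mathcal R\|\le1$ and $\|I-\mathcal R\mathcal H_m\|\le1/4$. Take $(\mathcal R\mathcal H_m)^{-1}\mathcal R$.

(ii) First let $\mu$ be supported in such a set $B$, and let $Y$ index the $\lfloor T\rfloor$ largest entries of $\mathcal H_m\mu$. Starting from $B'=\emptyset$, add elements of $B$ having at least $q/2$ neighbours in $Y\cup\Gamma(B')$ for as long as possible. Then $7q|B'|/8\le T+q|B'|/2$, so $|B'|\le T$.

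Let $\mu'$ be the part of $\mu$ outside $B'$. By (i), $\|\mathcal H_m\mu'\|_1\ge\frac34\|\mu'\|_1$, and at most $\frac12\|\mu'\|_1$ of this lies in $Y\cup\Gamma(B')$. Elsewhere $\mathcal H_m\mu'$ equals $\mathcal H_m\mu$. Hence $\|\mu'\|_1\le4\,\mathrm{tail}_T(\mathcal H_m\mu)$. For general $\mu$, apply this to its $g^m$ largest entries. □

## 4 Reweighted EDM Model and the Algorithm

### 4.1 The model

We first test exactly whether $(\delta_{ik}^2)\in\mathcal D^n$, and return this matrix if so. Otherwise some rational $\mathbf v\perp\mathbf 1$ of polynomial size has $\sum v_iv_k\delta_{ik}^2>0$. Every EDM has $\mathbf v^TD\mathbf v\le0$, so $\log(1/\mathrm{OPT})$ is at most polynomial in the input size.

Next we replace $\Delta$ by an ℓ₁-nearest semimetric, found by linear programming. This changes $f$ by at most OPT. We run the method below for each of polynomially many powers of two $E$ and keep the best output. One of these values lies in $[2\,\mathrm{OPT},4\,\mathrm{OPT}]$. It therefore suffices to assume that

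$$\delta\text{ is a semimetric and }f(D^*)\le E\text{ for some }D^*\in\mathcal D^n,$$

and to find $D$ with $f(D)\lesssim n^{1/6}E$.

Put $\gamma:=\lceil n^{1/6}\rceil$, $b_*:=E/\gamma^5$ and $J:=\lceil6\log_2n\rceil$. A *state* $\mathbf j\in\{0,\dots,J\}^n$ defines budgets, radii and weights by
$$b_i:=2^{j_i}b_*,\qquad c_i(\rho_i)=b_i,\qquad\omega_i:=2-j_i/J.$$
It also defines the metric $t_{ik}:=\delta_{ik}+(\rho_i+\rho_k)/2$ for $i\ne k$, with $t_{ii}:=0$. For $D\in\mathcal D^n$ let $Z_{ik}:=D_{ik}-\delta_{ik}^2$ and

$$q_i:=\sum_{k\ne i}\frac{|Z_{ik}|}{t_{ik}},\qquad\psi_i:=q_i+b_i+\sum_k(\rho_k-\delta_{ik})_+,\qquad\Psi(\mathbf j):=\min_{D\in\mathcal D^n}\sum_i\omega_i\psi_i.\tag{3}$$

This is an SDP whose minimizers have bounded entries. The ellipsoid method [15] solves it to additive accuracy $b_*/16$ in polynomial time.

The model dominates the true errors:

$$\sum_k|\sqrt{D_{ik}}-\delta_{ik}|\le3\psi_i.\tag{4}$$

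Indeed, if $t_{ik}\le3\delta_{ik}$, the error of the pair is at most $3|Z_{ik}|/t_{ik}$. Otherwise it is at most $|Z_{ik}|^{1/2}\le|Z_{ik}|/t_{ik}+t_{ik}$, and $t_{ik}\le\frac32[(\rho_i-\delta_{ik})_++(\rho_k-\delta_{ik})_+]$.

### 4.2 Local search

**Algorithm 1**

1. Set $\mathbf j:=\mathbf 0$.
2. If changing one $j_i$ by $\pm1$ lowers the computed value of $\Psi$ by at least $b_*/4$, make this change and repeat. Allow at most $1000n^2\gamma^5$ changes.
3. Return the computed solution of (3).

Substituting $D^*$ and using $t_{ik}\ge\max\{\delta_{ik},b_*/n\}$ gives $\Psi(\mathbf 0)\le100n^2E$. Every change lowers $\Psi$ by at least $b_*/8$, so the cap is never reached. The same bound settles Theorem 1 for bounded $n$. From now on, $n$ is so large that $\gamma$ exceeds the fixed powers of $\log n$ that occur. In particular, $j_i=J$ never occurs, since $\Psi\ge b_i$.

Let $\mathbf j$ be the final state and $D$ an *exact* minimizer of (3). Write $d_{ik}:=\sqrt{D_{ik}}$, $q:=\sum_iq_i$ and $\lambda:=60J$.

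**Proposition 1** *We have $\psi_i\le5Jb_i$, $\ d_{ik}\le\lambda t_{ik}$ and $\Psi(\mathbf j)=O(q+\gamma E)$.*

*Proof* No single change lowers $\Psi$ by $b_*/2$. Keep $D$ fixed. Raising $j_i$ changes the objective by at most $-\psi_i/J+4b_i$, which gives the first claim.

Lowering $j_i$ at most halves $\rho_i$, by (2), and so changes the objective by at most $\psi_i/J+4q_i-b_i$. Thus $b_i\le\psi_i/J+4q_i+b_*$, which also holds when $j_i=0$. Now sum over $i$, using $\sum\psi_i=q+2\sum b_i$ and $nb_*\le\gamma E$. This gives the third claim.

For the second, let $b_i\ge b_k$. Lemma 1 and (4) give $c_i((d_{ik}-\delta_{ik})/2)\le15Jb_i$. By (2), $d_{ik}\le\delta_{ik}+30J\rho_i$. □

## 5 The Approximation Guarantee

By (4) and Prop. 1, it remains to prove $q\lesssim\gamma E$. The constructions in this section serve only the analysis.

### 5.1 The dual certificate

Let $(\mathbf x_i)$ and $(\mathbf x_i^*)$ realize $D$ and $D^*$. Put $d^*:=\sqrt{D^*}$, $H:=D^*-D$ and $\varepsilon_{ik}:=|d^*_{ik}-d_{ik}|$.

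Up to a constant, (3) minimizes $\sum_{i\ne k}W_{ik}|Z_{ik}|$, where $1\le t_{ik}W_{ik}\le2$. At the minimizer, some symmetric subgradient is nonnegative on the cone $\mathcal D^n$ and orthogonal to $D$. Its Laplacian $\Omega$ satisfies
$$\Omega\succeq0,\qquad\Omega\mathbf 1=0,\qquad|\Omega_{ik}|\le2/t_{ik},\qquad\Omega_{ik}Z_{ik}=-W_{ik}|Z_{ik}|\quad(i\ne k).$$
Moreover, the form $\mathcal Q(\mathbf y):=\sum_{i,k}\Omega_{ik}\langle\mathbf y_i,\mathbf y_k\rangle$ vanishes at $\mathbf x$.

If a matrix $P$ has unit row sums, then $\langle\Omega,PHP^T\rangle=2\mathcal Q(P\mathbf x)-2\mathcal Q(P\mathbf x^*)$. Hence

$$\langle\Omega,PHP^T\rangle\le2\mathcal Q(\mathbf x-P\mathbf x).\tag{5}$$

We will choose $P$ so that the left side is at least about $q$ and the right side is small.

### 5.2 Locating the stretched points

Let $R_l:=2^lb_*/n$, and let $\bar l=O(\log n)$ be the first index with $R_{\bar l}\ge E$. Let $\pi_0$ be the identity. Draw $\pi_1,\dots,\pi_{\bar l}$ independently from Lemma 3, with $r=R_l/(4\ln n)$ and laws $\kappa_l$. Call $i$ *regular* if $t(i,\pi_li)\le R_l$ for all $l$. With probability $1-o(1)$, every point is regular.

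Step $l<\bar l$ of $i$ is *long* if $d^*(\pi_li,\pi_{l+1}i)>\gamma R_{l+1}$. Let $S$ be the set of points with a long step. For $i\in S$, let $l(i)$ be its last long step, and put
$$z_i:=\pi_{l(i)}i,\qquad o_i:=\pi_{l(i)+1}i,\qquad r_i:=R_{l(i)+1},\qquad V_i:=\{i,z_i,o_i\}.$$
Let $\sigma_i>\gamma r_i$ be the $d^*$-diameter of $V_i$. For $i\notin S$, put $o_i:=i$, $V_i:=\{i\}$ and $r_i:=\sigma_i:=0$.

The *cluster* of $i\in S$ consists of all $k$ with $\pi_lk=\pi_li$ for every $l\ge l(i)$. Clusters partition $S$. The quantities $z_i,o_i,r_i$ are constant on a cluster $a$, and we denote them by $z_a,o_a,r_a$.

Let $m_i$ be the sum of the row errors of $D^*$ over $V_i$. Suppose $i\in S$ is regular. Every $z\in V_i$ has $t_{iz}\le r_i$. It also has $\rho_z\le4r_i$, because $V_i$ contains a second point. Lemma 1 and (2) give

$$c_i(\sigma_i/4)\le m_i,\qquad b_z\le c_i(5r_i)\le20m_i/\gamma\quad(z\in V_i).\tag{6}$$

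With (4) and Prop. 1, this yields $\sum_u\varepsilon_{zu}\lesssim m_i$ for $z\in V_i$.

Put $\chi_{ii}:=1$. For $i\ne k$, define
$$\chi_{ik}:=1+\sum_{l:\,\pi_li\ne\pi_lk}\frac{2R_l}{t_{ik}},\qquad\eta'_{ik}:=\chi_{ik}\sum_{z\in V_i}\ \sum_{l:\,\pi_li\ne\pi_lk}\varepsilon(z,\pi_lk)$$
when $i\in S$. When $i\notin S$, define $\chi_{ik}$ in the same way and put $\eta'_{ik}:=0$. Finally, let
$$\hat t_{ik}:=\chi_{ik}t_{ik},\qquad\eta_{ik}:=\eta'_{ik}+\eta'_{ki}\ \ (i\ne k),\qquad\eta_{ii}:=\sigma_i,\qquad e_i:=m_i+\sum_k\eta_{ik}.$$

**Lemma 5** *For some outcome, all points are regular, $\sum_{i\in S}e_i\lesssim E$, and $\sum_{i,k}\chi_{ik}|d^*_{ik}-\delta_{ik}|\lesssim E$.*

*Proof* Condition on the sequence $(\pi_li)_l$. By Lemma 3, level $l$ separates $k$ from $i$ with probability $\lesssim t_{ik}/R_l$. So $\mathbb E\chi_{ik}\lesssim1$.

Lemma 3 and the independence of the levels also give $\mathbb E[\chi_{ik};\,\pi_lk=u]\lesssim\kappa_l(k,u)$ for $u\ne\pi_li$. The columns of $\kappa_l$ sum to one. Hence, for a regular $i\in S$, the conditional mean of $\sum_k\eta'_{ik}$ is $\lesssim\sum_{z\in V_i}\sum_u\varepsilon_{zu}\lesssim m_i$, and $\sigma_i\le4m_i$ by (6).

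Double stochasticity also gives $\mathbb E\sum_im_i\le(\bar l+1)E$. Markov's inequality completes the proof. □

Fix this outcome. By (2) and (6), every $i\in S$ satisfies

$$\gamma r_i\le\sigma_i\le4e_i,\qquad e_i\ge\frac{\gamma b_i}{20},\qquad\rho_i\ge\frac{\sigma_ib_*}{4e_i},\qquad\#\{k:t_{ik}\le\sigma_i/8\}\le\frac{8e_i}{\sigma_i}.\tag{7}$$

In particular, $\sum_{i\in S}q_i\lesssim E$ by Prop. 1.

**Lemma 6** *(i) If $i\in S$ and $t_{ik}\le\sigma_i/(8\lambda)$, then $\chi_{ik}\sigma_i\le2\eta_{ik}$.*

*(ii) If $i\in S$, $z\in V_i$ and $u\in V_k$, then $\chi_{ik}\varepsilon_{zu}\lesssim\eta_{ik}$.*

*(iii) If $i\ne k$ do not share a cluster, then $r_i,r_k\le\hat t_{ik}$ and $d^*(o_i,o_k)\lesssim\gamma\hat t_{ik}$.*

*(iv) If $i\in S$, $z\in V_i$ and $u\in V_k$, then $|H_{iu}-H_{zu}|\lesssim(t_{ik}+\sigma_i)\eta_{ik}$.*

*Proof* Parts (i) and (ii) are immediate for $k=i$, so let $k\ne i$ there.

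(i) Let $z,z'\in V_i$ attain the diameter. Then $\varepsilon_{zk}+\varepsilon_{z'k}\ge\sigma_i-2\lambda(t_{ik}+r_i)\ge\sigma_i/2$. Both terms occur in $\eta'_{ik}$, at level $0$.

(ii) Write $u=\pi_lk$ with $l=0$, or with $k\in S$ and $R_l\le r_k$. If $\pi_lk\ne\pi_li$, the term occurs in $\eta'_{ik}$. Otherwise $k\in S$ and $t_{ik}\le2r_k$. Now use $\varepsilon_{zu}\le\varepsilon_{zk}+2\sigma_k$ and apply (i) to $k$.

(iii) Let $m$ be the last level that separates $i$ and $k$, so $\hat t_{ik}\ge R_{m+1}$. A long step after $m$ would put the two points in one cluster. This proves the first claim. If $m<\bar l$, steps that are not long join $o_i$ and $o_k$ to $\pi_{m+1}i=\pi_{m+1}k$. If $m=\bar l$, they join them to $\pi_mi$ and $\pi_mk$, whose $d^*$-distance is at most $t_{ik}+2R_m+E$. In both cases these steps have total length $O(\gamma R_{m+1})$.

(iv) The number $T:=\sigma_i+\lambda(t_{ik}+r_i+r_k)$ bounds $d_{iu}$, $d_{zu}$ and $d^*_{iz}$. We have $T\lesssim\chi_{ik}(t_{ik}+\sigma_i)$, by (iii) or because $r_k=r_i$. Let $h:=\varepsilon_{iu}+\varepsilon_{zu}$. If $h\le T$, then $|H_{iu}|+|H_{zu}|\le3Th$. If $h>T$, then $|D^*_{iu}-D^*_{zu}|\le T(2T+h)\le3Th$ and $|D_{iu}-D_{zu}|\le Th$. Apply (ii). □

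### 5.3 Contracting the clusters

Let $P_0$ have rows $\mathbf p_i:=\mathbf 1_i$ for $i\notin S$, and
$$\mathbf p_i:=(1-\tau_a)\mathbf 1_{o_a}+\tau_a\mathbf 1_{z_a},\qquad\tau_a:=\tfrac12\big(\gamma r_a/d^*(z_a,o_a)\big)^2\le\tfrac12,$$
for $i$ in a cluster $a$. The diagonal of $\Omega$ can be large, and the small weight $\tau_a$ creates a term that will absorb it. Put $\Theta:=\sum_ar_a^2\,\mathbf 1_a^T\Omega\mathbf 1_a\ge0$.

**Proposition 2** *We have $q+\gamma^2\Theta/4-\langle\Omega,P_0HP_0^T\rangle\lesssim\gamma E$.*

*Proof* We split the sum $\sum\Omega_{ik}\,\mathbf p_i^TH\mathbf p_k$ into three parts.

*Case 1: $i,k$ lie in one cluster $a$.* Here $\mathbf p_i^TH\mathbf p_k$ is the constant $2\tau_a(1-\tau_a)H_{z_ao_a}\ge\gamma^2r_a^2/4$. These pairs contribute at least $\gamma^2\Theta/4$.

*Case 2: $i,k\notin S$.* The term equals $W_{ik}|Z_{ik}|+\Omega_{ik}(D^*_{ik}-\delta_{ik}^2)$. The first summands add up to at least $q-2\sum_{i\in S}q_i$. By Lemma 6(iii), the second has absolute value $\lesssim\gamma\chi_{ik}|d^*_{ik}-\delta_{ik}|$.

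*Case 3: all other pairs.* Expand $\mathbf p_i^TH\mathbf p_k$ into at most four terms $\theta H_{zu}$, where $|H_{zu}|=\varepsilon_{zu}(d^*_{zu}+d_{zu})$. Since $\tau_ad^*(z_a,o_a)\le\gamma r_a$, Lemma 6(iii) gives $\theta(d^*_{zu}+d_{zu})\lesssim\gamma\hat t_{ik}$. By Lemma 6(ii), the pair contributes $\lesssim\gamma\eta_{ik}$ in absolute value.

Lemma 5 bounds the sums in Cases 2 and 3. □

Put $\mathbf s_i:=\mathbf 1_i-\mathbf p_i$ and $\mathbf v:=\mathbf x-P_0\mathbf x$. Then $\|\mathbf v_i\|\le\lambda r_i$, and $\mathbf v_i-\mathbf v_k=\mathbf x_i-\mathbf x_k$ within a cluster. By Lemma 6(iv),

$$|\mathbf s_j^TH\mathbf p_k|+|\mathbf s_j^TH\mathbf s_k|\lesssim(t_{jk}+\sigma_j)\eta_{jk}\qquad(j\in S).\tag{8}$$

Call $i\in S$ *light* if $e_i\le E/\gamma^3$, and *heavy* otherwise. There are $\lesssim\gamma^3$ heavy points. By (7), a cluster $a$ has $|a|\le8e_i/\sigma_i$ for each $i\in a$, and a light point has $\rho_i\gtrsim\sigma_i/\gamma^2$. Hence $\sum_{k\in a\setminus i}r_a^2/t_{ik}\lesssim e_i$ for light $i\in a$, and $\sum_{k\in a}t_{ik}\lesssim e_i$ for all $i\in a$.

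We apply Lemma 2 twice on each cluster. First take orthogonal vectors of length $r_a$ on the light points and zero elsewhere. Then take $\mathbf v_i$ on the heavy points and zero elsewhere. This gives

$$\sum_{i\text{ light}}r_i^2\Omega_{ii}\lesssim\Theta+E,\qquad\sum_a\ \sum_{i,k\in a\text{ heavy}}\Omega_{ik}\langle\mathbf v_i,\mathbf v_k\rangle\lesssim\Theta+E.\tag{9}$$

### 5.4 The ridge correction

Divide the light points into *classes* on which $e_i\in(e/2,e]$, $\sigma_i\in[\sigma,2\sigma)$ and $r_i=r$. Here $e$ and $\sigma$ range over dyadic scales, with $e\le E/\gamma^3$. There are $\lesssim1$ classes. For each class put
$$K:=E/e,\qquad\nu^2:=\gamma^4e/\sigma.$$
By (7) and Lemma 5, the class has $\lesssim K$ points, and
$$\gamma^3\le K\lesssim\gamma^4\lesssim\nu^2,\qquad r\le2\sigma/\gamma,\qquad\rho_i\ge\sigma K/(4\gamma^5).$$

Let $L$ run through $\sigma,2\sigma,4\sigma,\dots$ while $L\le\sigma K/\gamma^3$. For each $L$, repeatedly remove from the class a *block* of at least $K\sigma^2/L^2$ points with $t$-diameter at most $L$, as long as one exists. The blocks removed at scale $L$ form a *layer*, and there are $\lesssim L^2/\sigma^2$ of them. The points left at the end form the *remainder*, to which we assign the next value of $L$.

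Fix any point $k$, and split the points $j\ne k$ of a layer or remainder into three groups.

- There are $\lesssim K$ points with $t_{jk}\ge L/4$.
- There are $\lesssim K\sigma^2/L^2$ points with $\sigma/16\le t_{jk}<L/4$. For $L>\sigma$, this holds because the previous stage ended.
- By (7), there are at most $8e/\sigma$ points with $t_{jk}<\sigma/16$. Each has $t_{jk}\gtrsim\sigma K/\gamma^5\gtrsim L/\gamma^2$.

Adding the three groups gives

$$\sum_{j\in\text{layer}\setminus k}(L/t_{jk})^2\lesssim\nu^2,\qquad\sum_{j\in\text{remainder}\setminus k}\sigma/t_{jk}\lesssim\gamma^3e/\sigma.\tag{10}$$

On each block, let $G$ be the Gram matrix of the vectors $\mathbf v_i$, and put $A:=G(G+e\sigma I)^{-1}$. Extend $A$ by zero to a block-diagonal $n\times n$ matrix. On a block, $0\preceq A\preceq I$ and $A\preceq G/(e\sigma)$. The restriction $A_{\mathcal L}$ to a layer $\mathcal L$ therefore satisfies

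$$|A_{ij}|+\|A_{i\cdot}\|^2\lesssim r^2/(e\sigma),\qquad\|A_{\mathcal L}\|_F\lesssim\gamma\sqrt K/\nu.\tag{11}$$

Our final matrix is $P:=P_0+A(I-P_0)$. Its rows are $\mathbf p_i+\mathbf g_i$, where $\mathbf g_i:=\sum_jA_{ij}\mathbf s_j$, and they sum to one.

**Proposition 3** *We have $|\langle\Omega,PHP^T-P_0HP_0^T\rangle|\lesssim\gamma(\Theta+E)$.*

*Proof* There are $\lesssim1$ layers, so we may treat each layer, or pair of layers, separately. Within a class, the rows of $\eta$ sum to at most $e$.

*Diagonal terms.* For $i$ in a layer, (8) and (11) give
$$|\mathbf g_i^TH\mathbf p_i|+|\mathbf g_i^TH\mathbf g_i|\lesssim Le\cdot r^2/(e\sigma)\lesssim\gamma r^2.$$
By (9), these terms contribute $\lesssim\gamma(\Theta+E)$.

*Off-diagonal terms linear in $A$.* If $A_{ij}\ne0$, then $t_{jk}+\sigma_j\lesssim t_{ik}+L$. By (8), (10), (11) and Cauchy–Schwarz,
$$\sum_{i\in\mathcal L,\,k\ne i}|\Omega_{ik}\,\mathbf g_i^TH\mathbf p_k|\lesssim\sum_{j\in\mathcal L,\,k}\eta_{jk}\sum_{i\ne k}|A_{ij}|\Big(1+\frac L{t_{ik}}\Big)\lesssim e\nu\sum_{j\in\mathcal L}\|A_{\cdot j}\|\lesssim\gamma Ke=\gamma E.$$

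*Off-diagonal terms quadratic in $A$.* Take layers $\mathcal L$ and $\mathcal L'$, and mark the parameters of the second by primes. For $i\in\mathcal L$ and $k\in\mathcal L'$, let $\theta_{ik}$ be $L+L'$ plus the $t$-distance between their blocks. Put $N_{ik}:=\mathbf s_i^TH\mathbf s_k/\theta_{ik}$.

Since $\theta$ is constant on pairs of blocks, $\mathbf g_i^TH\mathbf g_k=\theta_{ik}(A_{\mathcal L}NA_{\mathcal L'})_{ik}$. By (8), $|N_{ik}|\lesssim\eta_{ik}$, so the Schur test gives $\|N\|_2\lesssim\sqrt{ee'}$. Hence
$$\|A_{\mathcal L}NA_{\mathcal L'}\|_F\lesssim\gamma\sqrt{ee'}\,\min\{\sqrt K/\nu,\ \sqrt{K'}/\nu'\}.$$
By (10), the entries $\theta_{ik}\Omega_{ik}$ with $i\ne k$ have Frobenius norm $\lesssim\nu\sqrt{K'}+\nu'\sqrt K$. The product of the two bounds is $\lesssim\gamma\sqrt{KeK'e'}=\gamma E$. □

**Proposition 4** *We have $\mathcal Q(\mathbf x-P\mathbf x)\lesssim\Theta+\gamma E$.*

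*Proof* Put $\mathbf w:=\mathbf x-P\mathbf x=(I-A)\mathbf v$, which vanishes outside $S$. Since $\sqrt{\mathcal Q}$ is a seminorm, we may restrict $\mathbf w$ to one layer, one remainder, or the heavy points.

*A layer.* On a block, the Gram matrix of $\mathbf w$ is $(e\sigma)^2G(G+e\sigma I)^{-2}$. It lies below both $G$ and $e\sigma I$. So $\|\mathbf w_i\|\lesssim r$, and (9) bounds the diagonal terms.

On the whole layer, the Gram matrix has trace $\lesssim K\sigma^2/\gamma^2$. Its spectral norm is at most $e\sigma$ times the number of blocks. Its Frobenius norm is thus $\lesssim L\sqrt{Ke\sigma}/\gamma$. By (10), the off-diagonal part of $\Omega$ on the layer has Frobenius norm $\lesssim\nu\sqrt K/L$. The product is $\lesssim\gamma Ke=\gamma E$.

*A remainder.* Again (9) bounds the diagonal terms. By (10), the others contribute $\lesssim r^2K\gamma^3e/\sigma^2\lesssim\gamma E$.

*The heavy points.* Pairs within a cluster are covered by (9). Any other pair contributes $\lesssim r_ir_k/t_{ik}$. If $t_{ik}>\sigma_i/(8\lambda)$, this is $\lesssim e_k/\gamma^2$ by (7), and such pairs total $\lesssim\gamma^3E/\gamma^2$. Otherwise it is at most $r_i\chi_{ik}\le\eta_{ik}$ by Lemma 6(iii) and (i), and such pairs total $\lesssim E$. □

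*Proof of Theorem 1* Combining (5) with Props. 2–4 gives $q+\gamma^2\Theta/4\lesssim\gamma\Theta+\gamma E$. For large $n$, the left side absorbs the term $\gamma\Theta$. Hence $q\lesssim\gamma E$. By Prop. 1 and (4), the output of Algorithm 1 has error $\lesssim\gamma E$. □

## 6 The Matching Lower Bound

The notation of Sects. 4 and 5 is not used here. The constant $\epsilon$ is small, and the number $N$ of clauses is large.

### 6.1 Sparse vectors in an affine subspace

**Proposition 5** *Fix $\epsilon>0$. From a 3SAT formula with $N$ clauses one can compute, in time $2^{O(\log^3N)}$, a rational affine subspace $\mathcal A\subseteq\mathbb R^M$ with $M\ge N$ such that:*

*(i) if the formula is satisfiable, some $\mathbf z\in\mathcal A\cap[0,1]^M$ has at most $M^\epsilon$ nonzero entries;*

*(ii) otherwise, $\mathrm{tail}_{M^{1-\epsilon}}(\mathbf z)\ge M^{-\epsilon}$ for all $\mathbf z\in\mathcal A$.*

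*Proof* Repeat clauses so that $N=2^d$. Create one binary coordinate for each pair of consecutive clauses containing a given variable. Each satisfying assignment of clause $i$ writes its values in the coordinates of that clause, and zero elsewhere. This gives sets $U_i\subset\mathbb F_2^{3N}$ of size at most 7. The formula is satisfiable if and only if $0\in U_1+\dots+U_N$.

Take an integer $1/\beta\ge\max\{10,5/\epsilon\}$, and put
$$q:=(8N)^{2/\beta},\quad g:=q^{1-\beta},\quad m:=4d/\beta,\quad T:=g^m,\quad n_2:=(2m+1)(d+1).$$
We use the sketches of Sect. 3.4 with $n_1=3N$, padding shorter vectors with zeros. Write $\mathcal H:=\mathcal H_{2m}$ and $\Sigma:=\mathbb F_q\times\mathbb F_q^{2m}$.

**Step 1: tables.** Arrange the clauses as the leaves of a complete binary tree. For a node $I$, let $\mathcal P_I$ consist of $I$ and the siblings of $I$ and of its ancestors. The unknowns are a scalar $\kappa$ and real tables $\tau_I$ indexed by $\Sigma^{\mathcal P_I}$, where siblings share one table. Let $\mathcal H^I$ denote $\mathcal H$ acting on the factor $I$. We impose three linear conditions.

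- At a leaf $I=\{i\}$, $\tau_I=\mathcal H^I\mu$ for some $\mu$ whose factor $I$ is supported in $U_i$.
- If $I$ has children $I_0,I_1$, then $\tau_I(\cdot,(s,w))=q\sum_{w_0+w_1=w}\tau_{I_0}(\cdot,(s,w_0),(s,w_1))$.
- At the root, $\tau_I=\kappa\,\mathcal H\mathbf 1_0$.

The map in the second condition has ℓ₁ norm $q$. By additivity, it sends $\mathcal H\mathbf 1_{w_0}\otimes\mathcal H\mathbf 1_{w_1}$ to $\mathcal H\mathbf 1_{w_0+w_1}$. A satisfying choice $w_i\in U_i$ therefore gives a solution with $\kappa=1$, namely $\tau_I=\bigotimes_{I'\in\mathcal P_I}\mathcal H\mathbf 1_{w(I')}$, where $w(I'):=\sum_{i\in I'}w_i$.

For an arbitrary solution, put $\theta:=\max_I\mathrm{tail}_T(\tau_I)$. We claim that at height $h$,
$$\|\tau_I-\mathcal H^I\mu_I\|_1\le(49q)^h\theta$$
for some $\mu_I$ whose factor $I$ is supported in a set $B_I\subseteq\sum_{i\in I}U_i$ of size at most $T$. This holds at the leaves.

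Suppose it holds with error $\zeta$ for the children of $I$, whose common table is $\tau$. By Lemma 4(i), there are projections $\Pi_0,\Pi_1$ of norm at most 2, acting on the factors $I_0,I_1$, onto the sketches of vectors supported in $B_{I_0},B_{I_1}$. Then $\|\tau-\Pi_0\tau\|_1$ and $\|\tau-\Pi_1\tau\|_1$ are at most $3\zeta$, so $\|\tau-\Pi_0\Pi_1\tau\|_1\le9\zeta$. The second condition now gives
$$\|\tau_I-\mathcal H^I\mu\|_1\le9q\zeta,$$
where the factor $I$ of $\mu$ is supported in $B_{I_0}+B_{I_1}$, a set of size at most $g^{2m}$.

Consequently $\mathrm{tail}_T(\mathcal H^I\mu)\le\theta+9q\zeta$. Fix the other factors and apply Lemma 4(ii) to each fibre, allotting it its share of the $T$ largest entries. We obtain $\mathrm{tail}_T(\mu)\le4(\theta+9q\zeta)$. Keeping the $T$ largest entries of $\mu$ leaves an error of at most $45q\zeta+4\theta$, which proves the claim.

If the formula is unsatisfiable, then $0\notin B_I$ at the root. Lemma 4(i) then gives $|\kappa|\le\frac43(49q)^d\theta\le q^{2d}\theta$.

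**Step 2: probes.** View the index set of $\tau_I$ as a subset of $\mathbb F_q^{n_2}$. For $m<j\le2n_2$, call $\mathcal H_j\tau_I$ a *probe* of length $\ell:=j+1$. It has $q^\ell$ entries, and there are at most $q$ probes. For a satisfying choice, the probes are probability vectors with at most $q^{d+3}\le q^{\beta m}$ nonzero entries in total.

Since $g^{2n_2}\ge q^{n_2}$, iterating Lemma 4(ii) gives
$$\mathrm{tail}_T(\tau_I)\le\max_j10^j\,\mathrm{tail}_{g^{j-1}}(\mathcal H_j\tau_I).$$
Both $q^{2d}$ and $10^j$ are at most $q^{\beta\ell/2}$, and $g^{j-1}\ge q^{(1-2\beta)\ell}$. So if the formula is unsatisfiable, every solution has a probe $\mathbf y$, of some length $\ell$, with

$$|\kappa|\le q^{\beta\ell}\,\mathrm{tail}_{q^{(1-2\beta)\ell}}(\mathbf y).\tag{12}$$

**Step 3: amplification.** Put $t:=(2n_2+1)/\beta$ and build a new tree whose root has depth 0. A node of depth less than $t$ has one child for each entry of each probe, and the depth increases by the length of that probe. The other nodes are leaves. There are at most $2t/m$ generations, so the number $M$ of leaves satisfies $q^t\le M\le q^{(1+2\beta)t}$.

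Give each node a real value, with value 1 at the root. At each internal node, require the values of its children to be the probes of a solution of Step 1 in which $\kappa$ is the value of the node. Let $\mathcal A$ be the set of resulting vectors of leaf values. Gaussian elimination computes it in time $q^{O(t)}=2^{O(d^3)}$.

For a satisfiable formula, scaled copies of the solution above give a vector in $[0,1]^M$ with at most $q^{2\beta t}$ nonzero entries. This proves (i).

For (ii), let $Y$ be a set of at most $M^{1-\epsilon}<q^{(1-2\beta)t}$ leaves. Call a node of depth $h$ *free* if its subtree contains fewer than $q^{(1-2\beta)(t-h)}$ elements of $Y$. The root is free, and no free leaf lies in $Y$. A free internal node has fewer than $q^{(1-2\beta)\ell}$ non-free children in any probe of length $\ell$.

By (12), the sum of $q^{\beta h}|\text{value}|$ over the free children of such a node is at least the same quantity for the node itself. Leaves have depth at most $2t$. The leaves outside $Y$ therefore have ℓ₁ mass at least $q^{-2\beta t}\ge M^{-\epsilon}$. □

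### 6.2 The dissimilarity matrix

Put $k:=\lceil M^\epsilon\rceil$. Write $\mathcal A=\mathbf z^0+V$ with $\mathbf z^0\perp V$, and let $Q$ be the orthogonal projection onto $V$. If $\mathcal A$ is empty or $\|\mathbf z^0\|^2>k$, the formula is unsatisfiable. Otherwise
$$B:=Q-\mathbf z^0(\mathbf z^0)^T/(2k)$$
has spectral norm at most 1.

Let $p$ be a power of two with $M^{1+4\epsilon}\le p<2M^{1+4\epsilon}$, and identify $[M]$ with a subset of $\mathbb F_p$. For $a=(e,\xi,\mu)\in[M]\times\mathbb F_p^2$, write $e(a):=e$ and define a unit vector $\mathbf u_a\in\mathbb R^p$ by
$$\mathbf u_a(x):=p^{-1/2}(-1)^{\mathrm{Tr}(ex^5+\xi x^3+\mu x)}\qquad(x\in\mathbb F_p).$$
A nonzero polynomial of odd degree at most 5 has additive character sum at most $4\sqrt p$ in absolute value [7]. Hence $|\langle\mathbf u_a,\mathbf u_b\rangle|\le4/\sqrt p$ for $a\ne b$. Varying $\mu$ alone gives an orthonormal basis, so $\sum_{e(a)=e}\mathbf u_a\mathbf u_a^T=pI$.

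Put $C_{ab}:=B_{e(a)e(b)}\langle\mathbf u_a,\mathbf u_b\rangle/p$. Our instance has $n=2Mp^2$ items $(a,s)$ with $s=\pm1$, and
$$\delta^2\big((a,1),(a,-1)\big):=1/p,\qquad\delta^2\big((a,s),(b,s')\big):=2-ss'C_{ab}/2\quad(a\ne b).$$
Since $|C_{ab}|\le1/p$, this is a metric. It remains one after its entries are rounded to rationals within $n^{-3}$. Rounding changes $f$ by less than 1, so we analyse the unrounded data.

**Proposition 6** *If the formula is satisfiable, then $\mathrm{OPT}\le2kp^2$. Otherwise $\mathrm{OPT}>M^{1/2-3\epsilon}p^2$.*

*Proof* **Satisfiable case.** Let $\mathbf z$ be as in Prop. 5(i), with support $F$. From $\mathbf z^0=\mathbf z-Q\mathbf z$ and $\|\mathbf z\|^2\le k$ we get $B+\mathrm{Diag}(\mathbf 1_F)\succeq0$.

For each $e$, the Gram matrix of the vectors $\mathbf u_a$ with $e(a)=e$, divided by $p$, is an orthogonal projection. The Schur product theorem therefore gives $C+\mathrm{Diag}(\mathbf 1_F(e(a)))\succeq0$. So there are vectors $\mathbf v_a$ with
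$$\langle\mathbf v_a,\mathbf v_b\rangle=C_{ab}\quad(a\ne b),\qquad\|\mathbf v_a\|^2=1/p+\mathbf 1_F(e(a)).$$

Place $(a,s)$ at $\mathbf m_a+s\mathbf v_a/2$. Here the $\mathbf m_a$ are orthogonal to each other and to all $\mathbf v_b$, and $\|\mathbf m_a\|^2=1-\|\mathbf v_a\|^2/4$. Every dissimilarity is then matched, except that of $(a,1),(a,-1)$ when $e(a)\in F$. Each of these errors is at most 1.

**Unsatisfiable case.** Put $\Lambda:=M^{1/2-3\epsilon}$, and suppose some configuration has $f\le\Lambda p^2\le n$. All its distances are at most 5. Indeed, two points at distance $d$ have errors totalling at least $d-4$ with each of the $n$ items.

Let $\mathbf v_a$ be the difference of the points $(a,1)$ and $(a,-1)$, and let $G$ be the Gram matrix of these vectors. Polarization gives
$$\sum_{a\ne b}|G_{ab}-C_{ab}|\le4\Lambda p^2.$$
Let $\varepsilon_a$ be the error of the pair $(a,\pm1)$, so that $G_{aa}-C_{aa}\le2\varepsilon_a^2+3/p$. Let $g_e$ be the mean of $\varepsilon_a$ over $e(a)=e$. Then $\sum_eg_e\le\Lambda$.

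Let $Y$ index the $\lfloor M^{1-\epsilon}\rfloor$ largest $g_e$, so that $\sum_{e\notin Y}g_e^2\le\Lambda^2M^{\epsilon-1}=M^{-5\epsilon}$. By Prop. 5(ii) and linear programming duality, there is $\phi\perp V$ that vanishes on $Y$ and has $\|\phi\|_\infty\le1$ and $\langle\phi,\mathbf z^0\rangle\ge M^{-\epsilon}$. Hence
$$\phi^TB\phi\le-M^{-2\epsilon}/(2k).$$

For each $e$, put $\theta_a:=2$ on the half of the indices with the smallest errors, and $\theta_a:=0$ on the rest. Thus $\varepsilon_a\le2g_e$ whenever $\theta_a\ne0$. Write
$$p^{-1}\sum_{e(a)=e}\theta_a\mathbf u_a\mathbf u_a^T=I+\Xi_e.$$
The diagonal of $\Xi_e$ vanishes. Its $(x,x')$ entry is $\pm p^{-2}$ times the unnormalized Fourier coefficient of $\theta-1$ at $(x^3+x'^3,\,x+x')$. For $x\ne x'$, this frequency determines $xx'$ and hence the set $\{x,x'\}$. Parseval's identity therefore gives $\|\Xi_e\|_F^2\le2$.

By the Schur product theorem,
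$$0\le\sum_{a,b}\phi_{e(a)}\phi_{e(b)}\,\theta_a\theta_b\,\langle\mathbf u_a,\mathbf u_b\rangle\,G_{ab}.$$
With $C$ in place of $G$, this sum equals
$$p\sum_{e,e'}\phi_e\phi_{e'}B_{ee'}\big(p+\langle\Xi_e,\Xi_{e'}\rangle\big)\le p^2\phi^TB\phi+2pM.$$
Restoring the off-diagonal entries of $G$ adds $O(\Lambda p^{3/2})$. Restoring the diagonal adds $O(p^2\sum_{e\notin Y}g_e^2+pM)$. Dividing by $p^2$, we obtain
$$0\le-M^{-2\epsilon}/(2k)+O\big(M/p+\Lambda/\sqrt p+M^{-5\epsilon}\big)\le-M^{-3\epsilon}/4+O(M^{-4\epsilon}).$$
This is impossible for large $M$. □

*Proof of Theorem 2* The ratio of the two bounds in Prop. 6 is at least $M^{1/2-4\epsilon}/4$, while $n\le8M^{3+8\epsilon}$. As $\epsilon\to0$, the exponent $(1/2-4\epsilon)/(3+8\epsilon)$ tends to $1/6$. The instance is built in time $2^{O(\log^3N)}$. A polynomial-time approximation with a fixed exponent below $1/6$ would therefore decide 3SAT within the same time bound. □

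## 7 Conclusion

The nonconvex objective identified in [19] is an obstacle in its own right. Removing the rank constraint makes the three companion models convex. For REE with complete data and unit weights, it leaves a problem whose approximation exponent is $1/6$, provided NP has no quasi-polynomial-time algorithms.

The algorithm solves polynomially many SDPs, and we make no claim about its practical speed. Only Prop. 5 uses more than polynomial time in the reduction. A polynomial-time version of that proposition would give Theorem 2 under the assumption P ≠ NP.
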